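# A Short Proof of the Companion to Menger's Theorem for Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer and Karbstein showed that, in a finite hypergraph with non-negative integer weights, the distance between two connected nodes equals the largest size of a packing of hypercuts that separate them. We give a proof of a few lines, a variant of the classical distance argument for graphs, in which the packing is given by a formula and respects the weights by definition. The total dual integrality and idealness of the hypercut system follow.

## 1 Introduction

Throughout, $H=(V,\mathcal E)$ is a finite undirected hypergraph, possibly with parallel hyperedges, and $c:\mathcal E\to\mathbb Z_{\ge0}$ is a weight function. A *$uv$-walk* is a sequence $(v_0,e_1,v_1,\dots,e_h,v_h)$, $h\ge 0$, with $v_0=u$, $v_h=v$, and $v_{j-1},v_j\in e_j\in\mathcal E$ for $j=1,\dots,h$. Its *length* is $c(e_1)+\dots+c(e_h)$. A walk that repeats neither a node nor a hyperedge is a *$uv$-path*, and its hyperedges form a *$uv$-hyperpath*. By cutting out the parts between repetitions, any $uv$-walk can be reduced to a $uv$-path that is not longer and uses no new hyperedge.

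We fix two different nodes $s$ and $t$ and assume that an $st$-path exists. An *$st$-hypercut* is a set of hyperedges whose deletion disconnects $s$ from $t$, i.e., a set that meets every $st$-hyperpath. A *packing* of *size* $k$ is a list of $k$ $st$-hypercuts, repetitions allowed, of which at most $c(e)$ contain $e$, for every $e\in\mathcal E$. For $W\subseteq V$, we write $\delta_H(W)$ for the set of hyperedges that meet both $W$ and $V\setminus W$.

As an example, take the hyperedges $e_1=\{s,a\}$, $e_2=\{s,b\}$, $e_3=\{a,b,u\}$, $e_4=\{b,u,t\}$, $e_5=\{a,t\}$ with weights $1,3,2,1,4$. The $st$-hyperpath $(e_1,e_3,e_4)$ has length 4, and
$$\{e_1,e_2\},\quad \{e_2,e_3,e_5\},\quad \{e_2,e_3,e_5\},\quad \{e_4,e_5\}$$
is a packing of size 4.

Menger's theorem packs paths against a smallest cut. For graphs, the companion statement, which packs cuts against a shortest path, goes back to Robacker [7]; see also Duffin [3], Fulkerson [4], and Schrijver [8, Chapters 6 and 7]. We quote it as background and do not use it.

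**Proposition 1 (Companion Theorem for Graphs).** *If $H$ is a graph, the largest size of a packing is the distance from $s$ to $t$.*

Borndörfer and Karbstein [2] extended this to hypergraphs. They run a primal-dual algorithm of Dijkstra type and verify that its output solves a pair of linear programs. One can also reduce the extension to known theorems on graphs. Either apply the directed form of Proposition 1 to Lawler's auxiliary digraph [5], or apply the node-weighted form (used, e.g., in [1]) to the intersection graph of the hyperedges.

The shortest route we know is to rewrite the textbook proof of Proposition 1 for hypergraphs. That proof forms the balls $W_i$ of nodes at distance less than $i$ from $s$, notes that their boundaries $\delta_H(W_i)$ are cuts, and bounds the number of boundaries that contain a given edge.

The idea of cutting at distance thresholds is taken from that proof and is not ours. We apply the thresholds to the hyperedges themselves, as one would for weighted nodes. Each hyperedge $e$ receives $c(e)$ consecutive integers, and the $i$-th hypercut consists of the hyperedges that received $i$. The weights are then respected by definition, and a single claim is left to verify. No algorithm, linear program, auxiliary graph, or earlier min-max theorem is needed. The saving over [2] is substantial. The saving over the rewritten textbook proof is modest: the balls, their boundaries, and the counting step drop out.

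## 2 The Companion Theorem

We prove the weighted statement [2, Proposition 4] directly.

**Proposition 2.** *Let $s\ne t$ be connected nodes of a finite hypergraph with weights $c:\mathcal E\to\mathbb Z_{\ge0}$, and let $k$ be the least length of an $st$-hyperpath. Then the largest packing of $st$-hypercuts has size $k$.*

The case $c\equiv1$ is the main result of Borndörfer and Karbstein [2, Proposition 5].

**Proposition 3.** *Let $s\ne t$ be connected nodes of a finite hypergraph, and let $k$ be the least number of hyperedges in an $st$-hyperpath. Then there are $k$ pairwise disjoint $st$-hypercuts, and no more.*

**Proof of Proposition 2.** A shortest $st$-hyperpath $\mathcal P$ meets every member of a packing, so a packing has at most $\sum_{e\in\mathcal P}c(e)=k$ members.

Conversely, let $d(e)$ be the least length of a walk from $s$ to a node of $e$ (or $\infty$ if there is none), and put
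$$\mathcal E_i=\{e\in\mathcal E:\ d(e)<i\le d(e)+c(e)\},\qquad i=1,\dots,k. \tag{1}$$
By definition, $e$ lies in at most $c(e)$ of these sets. It remains to show that every $st$-path meets every $\mathcal E_i$.

The first hyperedge of the path has $d=0$, so the path has a last hyperedge $e$ with $d(e)<i$. Let $v$ be the node that follows $e$ on the path. Going from $s$ to a nearest node of $e$, and then through $e$ to $v$, gives an $sv$-walk of length $d(e)+c(e)$. This length is at least $i$, because either $v=t$, or $v$ lies in the next hyperedge of the path, which has $d\ge i$. Hence $e\in\mathcal E_i$. $\square$

For unit weights, (1) simply sorts the hyperedges by their distance from $s$: we have $\mathcal E_i=\{e: d(e)=i-1\}$. In the example of Section 1, the values $d(e_1),\dots,d(e_5)$ are $0,0,1,3,1$, and (1) gives the packing displayed there.

In [2], Proposition 2 is deduced from a polyhedral statement, which we now obtain as a consequence. Let $\mathcal W=\{W\subseteq V: s\in W,\ t\notin W\}$ and consider the system
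$$\sum_{e\in\delta_H(W)}x_e\ge1\quad(W\in\mathcal W),\qquad x\ge0. \tag{2}$$
A rational system is *totally dual integral* (TDI) if the dual of minimizing $c^{\mathsf T}x$ over it has an integral optimal solution for every integer vector $c$ for which the minimum is finite.

**Corollary 4** ([2, Proposition 6 and Corollary 7]). *System (2) is TDI, both with and without the additional bounds $x\le1$.*

**Proof.** With the bounds, the dual program is
$$\begin{aligned}
\max\quad&\sum_{W\in\mathcal W}y_W-\sum_{e\in\mathcal E}z_e\\
\text{s.t.}\quad&\sum_{W\in\mathcal W:\,e\in\delta_H(W)}y_W-z_e\le c(e)\quad(e\in\mathcal E),\qquad y,z\ge0.
\end{aligned}\tag{3}$$
Let $c$ be any integer vector, and write $c=c^+-c^-$ with its positive and negative parts. For the weights $c^+$, Proposition 2 gives an $st$-hyperpath $\mathcal P$ of some length $k$ and a packing $\mathcal E_1,\dots,\mathcal E_k$.

Let $W_i$ be the set of nodes that can be reached from $s$ by a walk avoiding $\mathcal E_i$. Then $W_i\in\mathcal W$ and $\delta_H(W_i)\subseteq\mathcal E_i$. Thus
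$$y_W=|\{i:W_i=W\}|,\qquad z=c^-$$
is an integral feasible solution of (3) with value $k-\sum_e c^-(e)$.

Let $x$ be the incidence vector of $\mathcal P\cup\{e:c(e)<0\}$. It is feasible, since an $st$-path leaves every $W\in\mathcal W$. Its cost is also $k-\sum_e c^-(e)$, so both solutions are optimal.

Without the bounds, the dual is (3) with $z$ fixed to $0$. A finite minimum then forces $c\ge0$, so the solution above has $z=0$ and the same argument applies. $\square$

## 3 Idealness of the Incidence Matrices

Let the rows of $A_c$ and $A_p$ be the incidence vectors of the inclusion-wise minimal $st$-hypercuts and $st$-hyperpaths, respectively. A $0/1$ matrix $A$ is *ideal* if all vertices of $Q(A)=\{x\ge0:Ax\ge1\}$ are integral. The idealness statement of [2, Section 3] also follows from Proposition 2.

**Corollary 5.** *The matrices $A_c$ and $A_p$ are ideal.*

**Proof.** Each vertex of $Q(A_c)$ is the unique minimizer of $c^{\mathsf T}x$ for some integer vector $c$, and necessarily $c\ge0$. For these weights, take a shortest $st$-hyperpath $\mathcal P$, of length $k$, and a packing $\mathcal E_1,\dots,\mathcal E_k$. Each $\mathcal E_i$ contains a minimal hypercut, so every $x\in Q(A_c)$ satisfies
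$$c^{\mathsf T}x\ \ge\ \sum_{i=1}^k\sum_{e\in\mathcal E_i}x_e\ \ge\ k.$$
The incidence vector of $\mathcal P$ lies in $Q(A_c)$ and has cost $k$. It is therefore the given vertex, and $A_c$ is ideal.

For $A_p$ we use Lehman's theorem [6]: the incidence matrix of a family of pairwise incomparable sets is ideal if and only if the incidence matrix of its blocker is ideal. Here the *blocker* consists of the minimal sets that meet all members of the family. By definition, the minimal $st$-hypercuts form the blocker of the minimal $st$-hyperpaths. $\square$

## References

[1] B. Andres, S. Di Gregorio, J. Irmai, L. F. Naumann, and S. Zhao. The canonical facets of multi-separator polytopes. arXiv:2608.16861, 2026.

[2] R. Borndörfer and M. Karbstein. A note on Menger's theorem for hypergraphs. ZIB-Report 12-03, Zuse Institute Berlin, 2012.

[3] R. J. Duffin. The extremal length of a network. *Journal of Mathematical Analysis and Applications* 5 (1962), 200–215.

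[4] D. R. Fulkerson. Networks, frames, blocking systems. Memorandum RM-5368-PR, RAND Corporation, 1967.

[5] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks* 3 (1973), 275–285.

[6] A. Lehman. On the width-length inequality. *Mathematical Programming* 17 (1979), 403–417.

[7] J. T. Robacker. Min-max theorems on shortest chains and disjunct cuts of a network. Research Memorandum RM-1660, RAND Corporation, 1956.

[8] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin, 2003.
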